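# Finite Ambiguity and Gaussian Mixture Limits in Hidden Markov Models of Nonlinear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the long-time form of the posterior uncertainty in a stationary hidden Markov model whose signal is ergodic in total variation and whose observations have a density. The density may vanish, as it does for truncated noise, and neither a mixing rate nor filter stability is assumed. We prove that the posterior law of the state path splits into a finite number $n$ of equally likely sheets, which the observations cannot distinguish. The filter forgets everything about its initial state except the sheet. For a cumulative state functional with a martingale approximation, the rescaled posterior is asymptotically an equal-weight mixture of $n$ normal laws. Along subsequences the centers are jointly normal, and the possible covariances are exactly those invariant under a transitive permutation group. We deduce the asymptotic likelihood ratio for a slow leak, modeled as a perturbation that is differentiable in quadratic mean. If $n=1$, in particular if the observation density is positive, local asymptotic normality follows with no further condition. An ordinary differential equation with truncated normal noise shows that $n\ge2$ occurs.

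*Keywords:* Hidden Markov model, truncated noise, filter stability, cumulative functional, local asymptotic normality, sequential Monte Carlo methods

## 1. Introduction

A slow release of material from a chemical plant can be hidden by the noise in any one production cycle. It becomes visible only in quantities accumulated over many cycles. Motivated by this problem, Zeng and Anitescu [1] modeled a plant as a nonlinear hidden Markov model with truncated normal noise. They asked which terminal and cumulative state functionals can have their uncertainty computed efficiently by sequential Monte Carlo (SMC) methods.

Behind that computational question lies a statistical one. *What uncertainty about the state remains after a long observation record, and how well can any method detect a slow leak?* The usual answers rely on positive lower bounds for the densities of the model. Truncated noise generally violates such bounds, because its support moves with the state.

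Ergodicity of the signal does not by itself make the filter forget its initial condition, as Kaijser's example shows [2, 3]. Van Handel [4] proved that it does when the observation density is strictly positive. For countable state spaces, Chigansky and van Handel [5] characterized stability without positivity, and a related finite invariant of finite-state models is the class degree [6]. For general state spaces, further sufficient conditions are known, such as observability [7]. These conditions do not describe the posterior when stability fails.

Detection of a small persistent perturbation is governed by local asymptotic normality (LAN). Bickel and Ritov [8] proved LAN for finite-state models, and the likelihood theory was extended in [9, 10, 11] under smoothness and mixing conditions. Consistency of maximum likelihood is known much more generally [12]. The LAN results known to us, however, all use quantitative forgetting of the conditioned chain.

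In this paper the model is stationary, the signal is ergodic in total variation, and the observations have a density. Our findings are the following.

1. The conditioned chain has a finite number $n$ of indistinguishable sheets, and it forgets its past within each of them (Theorem 1). The limiting effect of knowing the initial state, measured in total variation, is exactly $1-1/n$.
2. The posterior of a cumulative functional with a martingale approximation is asymptotically a mixture of $n$ normal laws. We identify all possible subsequential limits (Theorem 2).
3. For a perturbation differentiable in quadratic mean, the likelihood ratio is asymptotically an average of $n$ Gaussian likelihood ratios. For $n=1$ this gives LAN and the exact limiting power of the best leak test (Theorem 3).

To our knowledge, the last two results are new in this generality even for positive observation densities.

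The proofs adapt several earlier ideas. We treat the posterior as a Markov chain in a random environment, as in [4]. Lemma 3 is a conditional version of Berbee's theorem on absolute regularity [13]. Conditioning on both endpoints of a block follows Peligrad [14], and the use of uniform integrability in place of a mixing rate follows Denker [15]. The passage from complete to observed likelihood ratios is in the spirit of Le Cam and Yang [16].

## 2. The Statistical Model

### 2.1. Hidden Markov Model

Let $W_k=(X_k,Z_k)$, $k\in\mathbb Z$, be a stationary process with values in a standard Borel space. The signal $X$ is a Markov chain with kernel $P$ and invariant law $\pi$. Given $X$, the observations $Z_k$ are independent, with densities $g(X_k,\cdot)\ge0$ relative to a $\sigma$-finite measure $\lambda$. We may take $\lambda$ to be a probability measure. The main example is

$$X_k=M(X_{k-1})+\mu_k,\qquad Z_k=H(X_k)+\nu_k, \tag{1}$$

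where $M$ is the flow map of a differential equation and the noises are independent i.i.d. sequences with densities.

We write $\|\cdot\|$ for the total variation norm, taken as a supremum over sets. The following assumption holds throughout.

**Assumption 1.** *As $k\to\infty$, $\ \beta_k:=\int\|P^k(x,\cdot)-\pi\|\,\pi(dx)\to0$.*

Every aperiodic positive Harris chain satisfies it.

We work on the canonical space with shift $\theta$ and identify $\sigma$-fields modulo null sets. The symbol $Z$ denotes the entire two-sided record. For random elements $U,V$, put

$$\beta(U,V\mid\mathcal A)=\mathbb E\,\|\mathbb P(U\in\cdot\mid V,\mathcal A)-\mathbb P(U\in\cdot\mid\mathcal A)\|.$$

This is the mean distance between the conditional joint law and the product of its marginals, so it is symmetric in $U$ and $V$. The Markov property gives $\beta(W_{\le0},W_{\ge k})=\beta_k$. Hence every nonzero power of $\theta$ is ergodic, and the time-reversed model satisfies the same assumptions.

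### 2.2. The Quantities to Be Determined

The information that survives from the remote past of the signal is described by

$$\mathcal T=\bigcap_{m}\sigma(Z,X_{\le-m}),\qquad \mathcal T_k=\bigcap_m\sigma(Z_{\le k},X_{\le-m}).$$

Our first task is to identify these $\sigma$-fields. The second is to find the conditional law, given $Z_{1:T}$, of a cumulative functional $\Psi_T$ such as $\sum_{k=1}^T(\psi(X_k)-\pi\psi)$. For that task we impose a condition on the unconditioned model only.

**Assumption 2.** *We have $\Psi_T=S_T+o_{\mathbb P}(\sqrt T)$, where $S_T=\sum_{k=1}^Td_k$ and*

$$d_k=d(X_{k-1},X_k,Z_k),\qquad \mathbb E[d_k\mid W_{\le k-1}]=0,\qquad \sigma_0^2:=\mathbb E d_1^2<\infty.$$

If $\psi-\pi\psi=u-Pu$ with $u\in L^2(\pi)$, one can take $d_k=u(X_k)-Pu(X_{k-1})$. In particular, the assumption holds for every bounded $\psi$ when $\beta_k$ decays geometrically.

## 3. The Sheets of the Posterior

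### 3.1. Absolute Continuity

Set $\rho^-=\mathbb P(X_{\le0}\in\cdot\mid Z_{\le0})$ and $\rho_k^+=\mathbb P(X_{\ge k}\in\cdot\mid Z_{\ge k})$.

**Lemma 1.**

*(a) Apart from a part of mean mass at most $\beta_k$, the conditional law of $(X_{\le0},X_{\ge k})$ given $Z$ is absolutely continuous with respect to $\rho^-\otimes\rho_k^+$.*

*(b) The law of $(W_{\le0},Z_{\ge1})$ is absolutely continuous with respect to $\operatorname{Law}(W_{\le0})\otimes\lambda_*$ for some probability measure $\lambda_*$.*

*Proof.* The singular part of $\operatorname{Law}(W_{\le0},W_{\ge k})$ relative to the product of its marginals is carried by a set $N_k$ of probability at most $\beta_k$. Given $(W_{\le0},W_{\ge k})$, the vector $Z_{1:k-1}$ has a density. Thus, off $N_k$, the law of $(W_{\le0},Z_{1:k-1},W_{\ge k})$ is absolutely continuous with respect to

$$\operatorname{Law}(W_{\le0})\otimes\lambda^{\otimes(k-1)}\otimes\operatorname{Law}(W_{\ge k}).$$

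Disintegrating with respect to $Z$ gives (a).

For (b), take $\lambda_*=\sum_{k\ge1}2^{-k}\lambda^{\otimes(k-1)}\otimes\operatorname{Law}(Z_{\ge k})$. A null set of $\operatorname{Law}(W_{\le0})\otimes\lambda_*$ then has probability at most $\beta_k$ for every $k$. $\square$

**Lemma 2.** *Let $\kappa$ be a random subprobability measure that is absolutely continuous with respect to a $\mathcal C$-measurable random probability measure $\rho$. If the $\sigma$-fields $\mathcal G_m\supset\mathcal C$ increase or decrease to $\mathcal G$, then*

$$\mathbb E\,\|\mathbb E[\kappa\mid\mathcal G_m]-\mathbb E[\kappa\mid\mathcal G]\|\to0 .$$

*Proof.* Approximate the density of $\kappa$ in $L^1(\mathbb P(d\omega)\rho(\omega,dy))$ by a finite sum $\sum_i a_i(\omega)1_{B_i}(y)$ with bounded $a_i$. The conditional expectation of the approximating measure is $\sum_i\mathbb E[a_i\mid\mathcal G_m]\,\rho(B_i\cap\cdot)$. It converges by the scalar martingale theorems. Conditional expectation contracts $\mathbb E\|\cdot\|$, so the approximation error is uniform in $m$. $\square$

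Lemma 1(b) implies

$$\mathbb P(X_{\le0}\in\cdot\mid Z)\ll\rho^-,\quad \mathbb P(Z_{\le0}\in\cdot\mid Z_{\ge1})\ll\operatorname{Law}(Z_{\le0}),\quad \mathbb P(X_0\in\cdot\mid Z_{\ge0})\ll\mathbb P(X_0\in\cdot\mid Z_0).$$

Lemma 2 therefore gives, as $m\to\infty$,

$$\beta(W_{\le0},Z\mid Z_{\le m})\to0, \tag{2}$$

$$\beta(Z_{\le0},Z_{\ge1}\mid Z_{1:m})\to0, \tag{3}$$

$$\beta(X_0,Z_{\ge0}\mid Z_{0:m})\to0. \tag{4}$$

The time reversals of these limits also hold.

### 3.2. Finiteness of the Ambiguity

The next lemma will be applied twice, to different processes.

**Lemma 3.** *Let $(R_k)$ be a stationary sequence and let $\mathcal C\subset\sigma(R)$ satisfy $\theta^{-1}\mathcal C=\mathcal C$. Suppose that for every $\varepsilon>0$ there is a $k$ with the following property: apart from a part of mean mass at most $\varepsilon$, the law $\mathbb P(R_{\ge k}\in\cdot\mid R_{\le0},\mathcal C)$ is absolutely continuous with respect to a $\mathcal C$-measurable random probability measure. Put $\mathcal D=\bigcap_m(\sigma(R_{\le-m})\vee\mathcal C)$. Then:*

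*(a) $\beta(R_{\le0},R_{\ge m}\mid\mathcal D)\to0$.*

*(b) Let $\Theta$ generate $\mathcal D$, and let $w$ be the mass that its conditional law given $\mathcal C$ assigns to its realized value. Then $w>0$ and $w\circ\theta=w$ almost surely.*

*Proof.* Fix $\varepsilon$ and $k$, and let $\kappa$ be the absolutely continuous part. Apply Lemma 2 with $\mathcal G_m=\sigma(R_{\le-m})\vee\mathcal C$ to obtain

$$\limsup_m\beta(R_{\le-m},R_{\ge k}\mid\mathcal D)\le2\varepsilon.$$

Since $\theta^{-1}\mathcal D=\mathcal D$, stationarity gives (a).

For (b), define

$$t_l=\|\mathbb P(R_{\ge l}\in\cdot\mid\mathcal D)-\mathbb P(R_{\ge l}\in\cdot\mid\mathcal C)\|,\qquad l\in\mathbb Z.$$

This sequence is stationary and nonincreasing, so its terms coincide almost surely. As $l\to-\infty$, it increases to the distance between the two conditional laws of the whole path. The first of these laws is obtained from the second by conditioning on the value of $\Theta$, so their distance is $1-w$. Thus $t_l=1-w$ for all $l$, and $w$ is invariant.

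The density of $\kappa$ vanishes almost everywhere on the set where its conditional mean given $\mathcal C$ vanishes. Hence $\kappa$ is absolutely continuous with respect to $\mathbb P(R_{\ge k}\in\cdot\mid\mathcal C)$, and so is $\mathbb E[\kappa\mid\mathcal D]$. The latter measure is also bounded above by $\mathbb P(R_{\ge k}\in\cdot\mid\mathcal D)$. It must therefore vanish on $\{t_k=1\}$. Its mean mass is at least $1-\varepsilon$, so $\mathbb P(w=0)\le\varepsilon$. $\square$

We can now describe the posterior.

**Theorem 1.** *Under Assumption 1, there are an integer $n\ge1$ and a random variable $J$, uniform on $\{1,\dots,n\}$ and independent of $Z$, with the following properties.*

*(a) $\mathcal T=\sigma(Z,J)$, and $\mathcal T_k=\sigma(Z_{\le k},J)$ for $k\ge0$.*

*(b) $b_m:=\beta(X_{\le0},X_{\ge m}\mid Z,J)\to0$.*

*(c) For $k\ge0$, let $\pi_k^j=\mathbb P(X_k\in\cdot\mid Z_{\le k},J=j)$. Almost surely the measures $\pi_k^1P,\dots,\pi_k^nP$ are mutually singular, and so are $\pi_k^1,\dots,\pi_k^n$.*

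*(d) As $k\to\infty$,*

$$\mathbb E\|\mathbb P(X_k\in\cdot\mid X_0,Z_{1:k})-\pi_k^J\|\to0,$$

$$\mathbb E\|\mathbb P(X_k\in\cdot\mid X_0,Z_{1:k})-\mathbb P(X_k\in\cdot\mid Z_{1:k})\|\to1-\frac1n .$$

We call the laws $\mathbb P(X\in\cdot\mid Z,J=j)$ the *sheets* of the posterior.

*Proof.* (a) We first show that

$$\mathcal T=\mathcal T_0\vee\sigma(Z). \tag{5}$$

Intersections and joins of $\sigma$-fields cannot be interchanged in general, so this needs an argument. Put $\mathcal G_m=\sigma(Z_{\le0},X_{\le-m})$. Under the product measure of Lemma 1(b), for bounded $f=f(W_{\le0})$ and $f'=f'(Z_{\ge1})$,

$$\mathbb E[ff'\mid\mathcal G_m,Z_{\ge1}]=f'\,\mathbb E[f\mid\mathcal G_m]\to f'\,\mathbb E[f\mid\mathcal T_0].$$

Thus (5) holds under that product measure. Every event of $\mathcal T$ has a version in the intersection of the uncompleted $\sigma$-fields, obtained as a limit superior of versions. Absolute continuity then transfers (5) to $\mathbb P$.

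Let the real random variable $\Theta$ generate $\mathcal T_0$. It is $\mathcal G_m$-measurable for every $m$, so (2) and stationarity give $\beta(\Theta,Z\mid Z_{\le0})=0$. Hence its conditional law given $Z$ depends only on $Z_{\le0}$.

By Lemma 1(a), Lemma 3 applies to $R=W$ and $\mathcal C=\sigma(Z)$, and then $\mathcal D=\mathcal T=\sigma(Z,\Theta)$. By ergodicity, $w$ is a positive constant. The conditional law of $\Theta$ therefore consists of $n=1/w$ atoms of equal mass.

Let $J$ be the rank of $\Theta$ among these atoms. It is uniform and independent of $Z$, and it satisfies $\mathcal T=\sigma(Z,J)$ and $\mathcal T_0=\sigma(Z_{\le0},J)$. For $k\ge0$, the field $\mathcal T_k$ contains $\sigma(Z_{\le k},J)$. By stationarity it has exactly $n$ atoms conditionally on $Z_{\le k}$, so the two fields coincide.

(b) This is Lemma 3(a).

(c) Put $\mathcal T^+=\bigcap_m\sigma(Z,X_{\ge m})$. By (b), an event of $\mathcal T^+$ is conditionally independent, given $\mathcal T$, of $W_{\le l}$ for every $l$. It is then conditionally independent of itself, so $\mathcal T^+\subset\mathcal T$. Time reversal gives equality.

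Consequently $J$ is a function of $(Z,X_{\ge k+1})$. It is also a function of $W_{\le0}$, so given $(Z_{\le k},X_{k+1})$ it is independent of $W_{\ge k+1}$. It follows that $J$ is a function of $(Z_{\le k},X_{k+1})$. The conditional laws $\pi_k^jP$ of $X_{k+1}$ are therefore mutually singular, which forces the $\pi_k^j$ to be so.

(d) The first expectation equals $\beta(W_{\le0},X_k\mid Z_{\le k},J)$, which is at most

$$\beta(W_{\le0},Z\mid Z_{\le k},J)+b_k .$$

Since $\mathbb P(X_{\le0}\in\cdot\mid Z,J)\le n\,\mathbb P(X_{\le0}\in\cdot\mid Z)\ll\rho^-$, the first term tends to zero by Lemma 2.

By the time reversal of (4), $\mathbb P(X_k\in\cdot\mid Z_{1:k})$ merges with

$$\bar\pi_k:=\mathbb P(X_k\in\cdot\mid Z_{\le k})=\frac1n\sum_j\pi_k^j.$$

Finally, (c) gives $\|\pi_k^J-\bar\pi_k\|=1-1/n$. $\square$

The observation density cannot be dispensed with. If the $\xi_k$ are independent and uniform on the circle, $X_k=(\xi_{k-1},\xi_k)$, and $Z_k=\xi_k-\xi_{k-1}$, then a whole circle of paths is compatible with each record.

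### 3.3. Counting the Sheets

Under Assumption 1 and $g>0$, van Handel [4] proved that $\mathcal T_0=\sigma(Z_{\le0})$. Thus **$n=1$ whenever the observation density is strictly positive.** The following bounds apply to truncated noise.

**Proposition 1.**

*(a) If $P(x,\cdot)\le\eta$ for all $x$ and some finite measure $\eta$, then $n$ is at most the mass of $\eta$.*

*(b) In model (1), suppose that $M$ and $H$ are continuous, $\nu_k$ is bounded, and $\pi$ has compact support $K$. If, for some vector $u$, the function $u\cdot H$ attains its maximum over $K$ at only $r$ points, then $n\le r$.*

*Proof.* Part (a) holds because the $\pi_0^jP$ are mutually singular probability measures bounded by $\eta$.

For (b), let $x_1,\dots,x_r$ be the maximizers and $a$ the maximum value. Translation is continuous in $L^1$, so $x\mapsto P(x,\cdot)$ is continuous in total variation. Choose $\varepsilon>0$ so that each point $x$ of

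$$K_\varepsilon=\{x\in K:u\cdot H(x)>a-\varepsilon\}$$

satisfies $\|P(x,\cdot)-P(x_i,\cdot)\|<1/3$ for some $i$.

The event $\{u\cdot Z_0>a+\operatorname{ess\,sup}(u\cdot\nu_0)-\varepsilon\}$ has positive probability. On it, every $\pi_0^j$ is carried by $K_\varepsilon$. Take disjoint sets $B_j$ with $\pi_0^jP(B_j)=1$. For each $j$, some $x\in K_\varepsilon$ has $P(x,B_j)=1$, so some $i$ has $P(x_i,B_j)>2/3$. Different values of $j$ require different values of $i$. $\square$

Continuous functions with a unique maximizer form a dense $G_\delta$ subset of $C(K)$. In the setting of (b), a generic continuous sensor therefore gives $n=1$, even if it is scalar and the state has high dimension.

### 3.4. A Consequence for SMC Methods

For a bounded terminal functional $\phi(X_k)$, the asymptotic variance of SMC with multinomial resampling at every step has the form [1, 17]

$$V_k=\sum_{i\le k}\int\Big(\frac{dp_{i,k}}{dq_i}\Big)^2\Delta_{i,k}^2\,dq_i,\qquad \Delta_{i,k}=\mathbb E[\phi(X_k)\mid X_i,Z_{i+1:k}]-\mathbb E[\phi(X_k)\mid Z_{1:k}].$$

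Here the sum runs over the sampling steps, $p_{i,k}$ is the law of the path up to time $i$ given $Z_{1:k}$, and $q_i$ is the limiting law of a proposed particle path.

**Corollary 1.** *For every choice of proposals with $p_{i,k}\ll q_i$,*

$$V_k/k\ge D_k^2-o_{\mathbb P}(1),\qquad D_k=\frac1n\sum_j|\pi_k^j\phi-\bar\pi_k\phi|.$$

*The sequence $D_k$ is stationary. Hence $V_k=o_{\mathbb P}(k)$ is possible only if all sheets give $\phi$ the same mean almost surely.*

*Proof.* By Jensen's inequality, the $i$th term is at least $\mathbb E[|\Delta_{i,k}|\mid Z_{1:k}]^2$. By Theorem 1(a),(d) and stationarity,

$$\Delta_{i,k}-(\pi_k^J\phi-\bar\pi_k\phi)\to0\quad\text{in }L^1\text{ as }k-i\to\infty.$$

Moreover, $D_k=\mathbb E[|\pi_k^J\phi-\bar\pi_k\phi|\mid Z_{\le k}]=D_0\circ\theta^k$. Martingale convergence gives $\mathbb E[D_k\mid Z_{1:k}]-D_k\to0$ in $L^1$. All these quantities are bounded, and averaging over $i$ proves the claim. $\square$

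## 4. Convergence Results for Cumulative Functionals

### 4.1. Fluctuations within a Sheet

Assumption 2 is now in force. Define

$$S_{s,t}=\sum_{k=s+1}^td_k,\qquad B_{s,t}=\mathbb E[S_{s,t}\mid X_s,X_t,Z_{s+1:t}].$$

By the Markov property, $B_{s,t}=\mathbb E[S_{s,t}\mid X_{\le s},X_{\ge t},Z]$. We write $d_{\rm BL}$ for the bounded Lipschitz distance between laws on $\mathbb R$.

The family $S_T^2/T$ is uniformly integrable. To see this, split $d$ into a bounded martingale difference and one with small $L^2$ norm. The normalized sums of the first have bounded fourth moments, and those of the second remain small in $L^2$. By Jensen's inequality, the squares of all conditional expectations of $S_T/\sqrt T$ are also uniformly integrable.

**Lemma 4.**

*(a) $\|B_{0,T}-\mathbb E[S_T\mid\mathcal T]\|_2=o(\sqrt T)$.*

*(b) The $d_{\rm BL}$ distance between the conditional laws of $S_T/\sqrt T$ given $Z$ and given $Z_{1:T}$ tends to zero in mean. The difference of their means tends to zero in $L^2$.*

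*Proof.* Put $Y=W_{m:T-m}$. Given $\mathcal T$, the joint law of $(X_{\le0},Y,X_{\ge T})$ is within mean distance $2b_m$ of the product of its three marginals. Hence

$$\beta\big(Y,(X_{\le0},X_{\ge T})\mid\mathcal T\big)\le3b_m. \tag{6}$$

Next consider, in order, the four random measures

$$\mathbb P(Y\in\cdot\mid Z),\quad \mathbb P(Y\in\cdot\mid Z_{\ge1}),\quad \mathbb E\big[\mathbb P(Y\in\cdot\mid Z_{\le T})\mid Z_{\ge1}\big],\quad \mathbb P(Y\in\cdot\mid Z_{1:T}).$$

For large $m$, uniformly in $T$, the first two are close by the time reversal of (2), and the middle two are close by (2). The last two integrate the same kernel against the conditional laws of $Z_{\le0}$ given $Z_{\ge1}$ and given $Z_{1:T}$, so they merge by (3). Thus

$$\lim_{m\to\infty}\limsup_{T\to\infty}\beta(Y,Z\mid Z_{1:T})=0. \tag{7}$$

The sum $S_{m,T-m}$ is a function of $Y$, and it differs from $S_T$ by $\sigma_0\sqrt{2m}$ in $L^2$. The statement about laws follows from (7).

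For the statements about means, truncate $S_{m,T-m}/\sqrt T$ at $\pm C$. Two conditional means of the truncated variable differ by at most $2C$ times the distance between the conditional laws of $Y$. The truncation error is uniformly small in $L^2$ for large $C$. Apply (6) or (7), and let $T$, $m$, and $C$ tend to infinity in that order. $\square$

**Lemma 5.** *The limit*

$$\sigma^2=\lim_{T\to\infty}T^{-1}\|S_T-\mathbb E[S_T\mid\mathcal T]\|_2^2\in[0,\sigma_0^2]$$

*exists. The conditional law of $(S_T-\mathbb E[S_T\mid\mathcal T])/\sqrt T$ given $\mathcal T$ converges to $\mathcal N(0,\sigma^2)$ in $d_{\rm BL}$, in probability.*

*Proof.* Put $v_T=\|S_T-B_{0,T}\|_2^2$. For a partition $0=t_0<\dots<t_r=T$, set

$$\xi_i=S_{t_{i-1},t_i}-B_{t_{i-1},t_i},\qquad \mathcal S=\sigma(Z,X_{\le0},X_{t_1},\dots,X_{t_{r-1}},X_{\ge T}).$$

Given $\mathcal S$, the $\xi_i$ are independent and centered, and their sum is $S_T-\mathbb E[S_T\mid\mathcal S]$. Since $B_{0,T}$ is $\mathcal S$-measurable, orthogonality gives

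$$v_T=\sum_iv_{t_i-t_{i-1}}+\Big\|S_T-B_{0,T}-\sum_i\xi_i\Big\|_2^2. \tag{8}$$

So $v_T$ is superadditive, and $v_T\le T\sigma_0^2$. Therefore $v_T/T$ converges to its supremum, which we call $\sigma^2$. Lemma 4(a) identifies it with the limit in the statement.

Now use blocks of a fixed length $m$, with one shorter block at the end. By (8) and Lemma 4(a),

$$\limsup_{T\to\infty}\frac1T\Big\|S_T-\mathbb E[S_T\mid\mathcal T]-\sum_{i\le T/m}\xi_i\Big\|_2^2\le\sigma^2-\frac{v_m}m. \tag{9}$$

Condition on $\mathcal S_m=\sigma(Z,X_{\le0},X_m,X_{2m},\dots)$. The full-block variables $\xi_i$ are then independent, and their conditional laws form a stationary ergodic sequence. The ergodic theorem, applied to $\mathbb E[\xi_i^2\mid\mathcal S_m]$ and to $\mathbb E[\xi_i^21_{\{|\xi_i|>C\}}\mid\mathcal S_m]$ for integer $C$, verifies the hypotheses of Lindeberg's theorem almost surely.

Thus the conditional law of $T^{-1/2}\sum_{i\le T/m}\xi_i$ tends to $\mathcal N(0,v_m/m)$. Since $\mathcal T\subset\mathcal S_m$, the same holds in probability given $\mathcal T$. Let $m\to\infty$ and use (9). $\square$

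Identity (8) controls the error uniformly in the number of blocks. This is why no rate in Theorem 1(b) is needed.

### 4.2. Joint Fluctuations of the Sheets

To compare the sheets, we place one copy of the signal in each.

**Lemma 6.** *There are a law $\mathbb Q$ for a process $R_k=(Z_k,X_k^1,\dots,X_k^n)$ and an integer $p\ge1$ such that:*

*(a) each $(X^i,Z)$ has law $\mathbb P$, and the labels $J_i=J(X^i,Z)$ are distinct;*

*(b) $\mathbb Q$ is $\theta^p$-invariant, and $\beta(R_{\le0},R_{\ge m})\to0$ under $\mathbb Q$;*

*(c) $\mathbb Q$ is invariant under a transitive group $\Gamma$ of permutations of the copies.*

*Proof.* Given $Z$, draw $n$ independent paths from $\mathbb P(X\in\cdot\mid Z)$. Their labels are distinct exactly when the measures $\mathbb P(\cdot\mid\mathcal T)$, evaluated at the $n$ copies, are distinct. This event is shift invariant, and its conditional probability given $Z$ is $n!/n^n$. Condition on it and call the resulting law $\mathbb Q_0$. This law is stationary, is symmetric in the copies, and satisfies (a).

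Apply Lemma 1(a) to each copy, and use $\beta(Z_{\le0},Z_{\ge k})\le\beta_k$. Apart from mass at most $(n+1)\beta_kn^n/n!$, the $\mathbb Q_0$-law of $(R_{\le0},R_{\ge k})$ is absolutely continuous with respect to

$$\big[\operatorname{Law}(Z_{\le0})\otimes(\rho^-)^{\otimes n}\big]\otimes\big[\operatorname{Law}(Z_{\ge k})\otimes(\rho_k^+)^{\otimes n}\big].$$

Lemma 3 therefore applies with trivial $\mathcal C$. It shows that the remote-past $\sigma$-field of $R$ is purely atomic.

Fix an atom $\Omega_0$ and put $\mathbb Q=\mathbb Q_0(\cdot\mid\Omega_0)$. The shift permutes the finitely many atoms having the same mass as $\Omega_0$, so some power $\theta^p$ preserves $\Omega_0$. Lemma 3(a) now gives (b). Under $\mathbb Q$, the law of $(X^i,Z)$ is $\theta^p$-invariant and absolutely continuous with respect to $\mathbb P$. Since $\theta^p$ is ergodic for $\mathbb P$, this law equals $\mathbb P$. This proves (a).

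For (c), let $\Gamma$ consist of the permutations of the copies that preserve $\Omega_0$. Any other permutation sends $\Omega_0$ to a disjoint atom. Under $\mathbb Q_0$, given $(Z,J_1,\dots,J_n)$, the copies are independent, and the coefficient between their joint past and their joint future at lag $m$ is at most $nb_m$. As in the proof of Theorem 1(c), it follows that $\Omega_0\in\sigma(Z,J_1,\dots,J_n)$.

Hence, for almost every $Z$, any two label vectors allowed by $\Omega_0$ differ by an element of $\Gamma$. By (a), $J_1$ takes all $n$ values under $\mathbb Q$ given $Z$. Therefore $\Gamma$ is transitive. $\square$

Let $U_{s,t}\in\mathbb R^{2n}$ list the values of $S_{s,t}$ and $B_{s,t}$ on the $n$ copies.

**Lemma 7.** *Under $\mathbb Q$, every sequence $T\to\infty$ has a subsequence along which $T^{-1/2}U_{0,\lfloor sT\rfloor}$, for rational $s\in[0,1]$, converges in finite-dimensional distributions to a centered, possibly degenerate, Brownian motion $U(s)$.*

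*Proof.* The vector $U_{s,t}$ is centered and depends only on $R_{s:t}$. By Lemma 6(a), the family $|U_{s,t}|^2/(t-s)$ is uniformly integrable. Since $\mathbb E[S_{s,t}\mid\mathcal T]$ is additive over intervals, Lemma 4(a) gives

$$\sup_{0\le r\le s\le t\le T}\|U_{r,t}-U_{r,s}-U_{s,t}\|_2=o(\sqrt T).$$

A diagonal argument provides a subsequential limit $U$. Moving the endpoints of an interval by $o(T)$ does not change the limit of its increment. We may thus round endpoints to multiples of $p$ and leave growing gaps between adjacent intervals. Lemma 6(b) then shows that $U$ has stationary independent increments.

For each $r$, the vector $U(s)$ is a sum of $r$ independent centered copies of $U(s/r)$. The family $r|U(s/r)|^2$ is uniformly integrable, because this property passes to weak limits. Lindeberg's theorem shows that $U(s)$ is normal. $\square$

Define the sheet centers and their limiting variance by

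$$A_T^j=T^{-1/2}\,\mathbb E[S_T\mid Z,J=j],\qquad \tau^2=\sigma_0^2-\sigma^2 .$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $\Pi_T$ be the conditional law of $\Psi_T/\sqrt T$ given $Z_{1:T}$.*

*(a) In probability,*

$$d_{\rm BL}\Big(\Pi_T,\ \frac1n\sum_{j=1}^n\mathcal N(A_T^j,\sigma^2)\Big)\to0 .$$

*(b) Every sequence $T\to\infty$ has a subsequence along which the unordered centers converge in distribution to the coordinates of a vector $G\sim\mathcal N(0,\Sigma)$. Along it, the random measure $\Pi_T$ converges in distribution to $n^{-1}\sum_j\mathcal N(G_j,\sigma^2)$. The matrix $\Sigma$ has diagonal entries $\tau^2$ and is invariant under a transitive permutation group.*

*(c) If $n=1$, no subsequence is needed. The center can be replaced by*

$$\widehat A_T=T^{-1/2}\,\mathbb E[S_T\mid Z_{1:T}],$$

*which converges in distribution to $\mathcal N(0,\tau^2)$.*

*(d) Every $n$, every $\sigma\ge0$, and every $n\times n$ covariance matrix invariant under a transitive permutation group occur together in some finite-state model.*

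*Proof.* By Lemma 5, the law of $S_T/\sqrt T$ given $(Z,J)$ merges with $\mathcal N(A_T^J,\sigma^2)$. Average over $J$, which is uniform and independent of $Z$, and apply Lemma 4(b). Replacing $S_T$ by $\Psi_T$ changes the conditional law by $o(1)$ in mean $d_{\rm BL}$ distance. This proves (a).

Under $\mathbb Q$, Lemma 4(a) shows that the $B$-coordinates of $U_{0,T}/\sqrt T$ differ from $(A_T^{J_1},\dots,A_T^{J_n})$ by $o(1)$ in $L^2$. The latter vector is a permutation of the centers, and $Z$ has its original law. Lemma 7 gives a normal limit, and Lemma 6(c) gives the invariance. Orthogonality and Lemma 5 give $\mathbb E(A_T^J)^2\to\tau^2$, so $\Sigma_{jj}=\tau^2$ by uniform integrability. This proves (b). Part (c) follows from (b) and Lemma 4(b).

For (d), let $\Sigma$ be invariant under a transitive group $\Gamma$. Take three independent i.i.d. sequences:

- $\gamma_k$ uniform on $\Gamma$;
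- $Y_k\in\mathbb R^n$ centered and finitely supported, with covariance $\Sigma$;
- $\epsilon_k$ uniform on $\{-\sigma,\sigma\}$.

Let $j_k=\gamma_kj_{k-1}$, with $j_0$ independent and uniform. Set

$$X_k=(j_k,\gamma_k,Y_k,\epsilon_k),\qquad Z_k=(\gamma_k,Y_k),\qquad d_k=\psi(X_k)=Y_k(j_k)+\epsilon_k .$$

Then $\beta_2=0$ and $\mathcal T=\sigma(Z,j_0)$. The variance within a sheet is $\sigma^2$ per step, and

$$A_T^j=T^{-1/2}\sum_{k=1}^TY_k(\gamma_k\cdots\gamma_1j).$$

Given the permutations, the vector $A_T$ is a normalized sum of independent, bounded, centered vectors with covariance $\Sigma$. It therefore tends to $\mathcal N(0,\Sigma)$. $\square$

### 4.3. Detection of Slow Leaks

Let $K_\vartheta(x;dx',dz)$ be the law of the next state and observation under a leak of size $\vartheta$, with $K_0(x;dx',dz)=P(x,dx')g(x',z)\lambda(dz)$.

**Assumption 3.** *The family is differentiable in quadratic mean at zero: for some $d\in L^2(\pi\otimes K_0)$,*

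$$\int\pi(dx)\int\Big(\sqrt{dK_\vartheta}-\big(1+\tfrac12\vartheta d\big)\sqrt{dK_0}\Big)^2=o(\vartheta^2).$$

For example, this holds in (1) if the leak changes the mean parameter of a truncated normal feed $\mu_k$ while its truncation region stays fixed. The score $d_k$ is then affine in $X_k-M(X_{k-1})$. Up to boundary terms, $S_T$ is a cumulative state functional of the kind studied in [1].

A *profile* is a step function $h$ on $[0,1]$ with rational breakpoints. Under the profile $h$, the plant starts from $\pi$ and uses $\vartheta=h(k/T)/\sqrt T$ at step $k$. The total leak is therefore asymptotically $\sqrt T\int h$. Let $\Lambda_T(h)$ be the likelihood ratio of $Z_{1:T}$ relative to the plant without a leak.

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold. Then $d_k$ is a martingale difference. Define $A_T^j$, $\widehat A_T$, and $\tau$ from it.*

*(a) For every constant $h$,*

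$$\Lambda_T(h)=\frac1n\sum_{j=1}^n\exp\Big(hA_T^j-\frac{h^2\tau^2}2\Big)+o_{\mathbb P}(1). \tag{10}$$

*If $n=1$, and in particular if $g>0$, the observed model is LAN:*

$$\log\Lambda_T(h)=h\widehat A_T-\tfrac12h^2\tau^2+o_{\mathbb P}(1),\qquad \widehat A_T\Rightarrow\mathcal N(0,\tau^2).$$

*(b) Let $\tau>0$, $a\ne0$, and $0<\alpha<1$. The most powerful level-$\alpha$ test against the constant profile $a$ has the same power, up to $o(1)$, against each fixed profile with $\int h=a$. It is thus asymptotically maximin over any finite family of such profiles that contains the constant one. If $n=1$, its power tends to*

$$\Phi\big(|a|\tau-\Phi^{-1}(1-\alpha)\big),$$

*where $\Phi$ is the standard normal distribution function.*

*Proof.* We begin with the classical expansion for complete data. Let $(1+\zeta_k)^2$ be the density of the absolutely continuous part of $K_\vartheta$, evaluated at step $k$. Let $s_k$ be the mass of the singular part at $X_{k-1}$. Assumption 3 gives

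$$\|\zeta_k-\vartheta d_k/2\|_2=o(\vartheta),\qquad \mathbb Es_k=o(\vartheta^2).$$

Since $K_\vartheta$ has mass one,

$$2\,\mathbb E[\zeta_k\mid W_{\le k-1}]=-\mathbb E[\zeta_k^2\mid W_{\le k-1}]-s_k. \tag{11}$$

Dividing by $\vartheta$ and letting $\vartheta\to0$ shows that $d_k$ is a martingale difference.

Take $\vartheta=h/\sqrt T$ with $h$ constant. By the ergodic theorem, both $\sum_k\zeta_k^2$ and $\sum_k\mathbb E[\zeta_k^2\mid W_{\le k-1}]$ tend to $h^2\sigma_0^2/4$ in probability, and $\max_k|\zeta_k|\to0$ in probability. The martingale part of $2\sum_k\zeta_k$ is $hS_T/\sqrt T+o_{\mathbb P}(1)$. By (11), the complete-data likelihood ratio $L_T=\prod_k(1+\zeta_k)^2$ satisfies

$$\log L_T=hS_T/\sqrt T-h^2\sigma_0^2/2+o_{\mathbb P}(1).$$

Applying this on each interval of a profile gives

$$\log L_T(h)=T^{-1/2}\sum_kh(k/T)d_k-\frac{\sigma_0^2}2\int h^2+o_{\mathbb P}(1). \tag{12}$$

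By the martingale central limit theorem, $L_T(h)$ has a limit law of mean one. Since $\mathbb EL_T(h)\le1$, the sequence is uniformly integrable and the singular mass of the perturbed law tends to zero. In particular, $\Lambda_T(h)-\mathbb E[L_T(h)\mid Z_{1:T}]\to0$ in $L^1$.

(a) Put $f_C(s)=\min\{C,\exp(hs-h^2\sigma_0^2/2)\}$, which is bounded and Lipschitz. By (12) and uniform integrability,

$$\lim_{C\to\infty}\limsup_{T\to\infty}\mathbb E\,|L_T(h)-f_C(S_T/\sqrt T)|=0 .$$

Apply Theorem 2(a) to $f_C$. The centers are tight, so we may then let $C\to\infty$. Equation (10) follows from

$$\int e^{hs-h^2\sigma_0^2/2}\,\mathcal N(A,\sigma^2)(ds)=e^{hA-h^2\tau^2/2}.$$

Theorem 2(c) gives the statement for $n=1$.

(b) It suffices to prove the equality of powers along subsequences supplied by Lemma 7. Work under $\mathbb Q$ and regard the first copy as the true path. Let $U_1$ be its $S$-coordinate in the Brownian limit.

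By (10), $\Lambda_T(a)$ tends to $\Lambda=n^{-1}\sum_j\exp(aG_j-a^2\tau^2/2)$, which is a function of $U(1)$. Its law has no atoms, since it is a nonconstant analytic function of a normal vector. Passing to a further subsequence, we may assume that the critical values of the tests converge to a number $c$. By (12) and uniform integrability, the power against $h$ tends to

$$\mathbb E\Big[\exp\Big(\int h\,dU_1-\frac{\sigma_0^2}2\int h^2\Big)1_{\{\Lambda>c\}}\Big]. \tag{13}$$

If $\int h=a$, the normal variable $\int(h-a)\,dU_1$ is independent of $U(1)$ and has variance $\sigma_0^2(\int h^2-a^2)$. Integrating it out turns (13) into the same expression with $h\equiv a$.

No level-$\alpha$ test has greater power against the constant profile, which gives the maximin statement. The formula for $n=1$ is the power of the one-sided test in a normal shift model. $\square$

Part (b) is a nonlinear, asymptotic counterpart of the theorem of Avenhaus and Jaech [18] for Gaussian material balances, in which the best guaranteed detection probability depends on the loss only through its total.

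## 5. Demonstration on a Model with Truncated Normal Noise

The following example is a continuous analogue of Kaijser's [2]. Identify $\mathbb R^2$ with $\mathbb C$. In (1), let $H(x)=x^2$ and let $M$ be the time-one map of

$$\dot x=c\,(1-|x|^2)\,x .$$

Let $\mu_k$ and $\nu_k$ be standard normal vectors truncated to $[-\delta,\delta]^2$ and $[-\delta',\delta']^2$, where $\delta=1/100$ and $0<\delta'\le\delta$.

Choose $c$ so large that $M$ maps the annulus $\{||x|-1|\le2\delta\}$ into $\{||x|-1|\le\delta/2\}$. The chain then stays in the first annulus, which we take as its state space. Its transition density from $x$ is bounded below on the disc of radius $\delta/2$ about $x/|x|$. Chaining these discs around the circle gives a Doeblin bound for a power of $P$. The chain is therefore uniformly ergodic, and its stationary law is invariant under $(X,Z)\mapsto(-X,Z)$.

**Several sheets.** Let $Y_k$ be the square root of $Z_k$ nearest to $X_k$. Then $|Y_k-X_k|\le2\delta'$ and $|Y_k-Y_{k-1}|\le8\delta$. Thus $Y_k$ is the square root of $Z_k$ nearest to $Y_{k-1}$, and it is $\mathcal T_k$-measurable. By symmetry it is not a function of $Z$. Hence $n\ge2$.

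**A non-normal posterior.** Take $\psi(x)=\operatorname{Re}(x-M(x))$. Assumption 2 holds with $d_k=\operatorname{Re}\mu_k$ and a bounded remainder. The variance $\sigma_0^2$ is positive and does not depend on $\delta'$.

The variable $\psi(X_k)-\psi(Y_k)$ is a function of $W_k$. It is centered by symmetry and is $O(\delta')$. By uniform ergodicity, its partial sums have variance at most $C\delta'^2T$, with $C$ independent of $\delta'$. Since $\sum_k\psi(Y_k)$ is $\mathcal T$-measurable, Lemma 5 gives $\sigma^2\le C\delta'^2$. Thus $\tau>0$ when $\delta'$ is small.

On the other hand, $\Pi_T$ is exactly symmetric about zero. Its limiting centers are almost surely nonzero, so they cannot all coincide. Every subsequential limit of $\Pi_T$ is therefore almost surely non-normal.

**Growth of the SMC variance.** For $\phi(x)=\operatorname{Re}x$, we have $\bar\pi_k\phi=0$ and $|\pi_k^j\phi|\ge|\operatorname{Re}Y_k|-2\delta'$ for every $j$. So $D_k\ge1/2$ with a positive probability that does not depend on $k$. By Corollary 1, for any proposals, $V_k\ge k/5$ with probability bounded away from zero as $k\to\infty$.

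The boundedness of $V_k$ for terminal functionals asserted in [1, Theorem 1] thus does not follow from truncated normal noise alone. The density bounds (28) and (37) used in its proof are additional hypotheses, and they fail in this example.

## 6. Conclusion

In a stationary hidden Markov model with an observation density and a signal that is ergodic in total variation, the only obstruction to forgetting is a choice among finitely many equally likely sheets. Their number determines the form of the posterior for cumulative functionals with a martingale approximation. It also determines the form of the likelihood ratio for slow leaks that are differentiable in quadratic mean. With one sheet, the posterior is asymptotically normal and the model is LAN, without any rate of forgetting.

Several questions remain. For $n\ge2$ we have not shown that the off-diagonal entries of $\Sigma$ are independent of the subsequence. The results give no convergence rates, and Corollary 1 is only a lower bound on the SMC variance. Finally, a leak that moves the boundary of a truncated normal law does not satisfy Assumption 3 and requires a separate analysis.
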